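# The Exact Pareto Frontier of Regret, Statistical Inference and Safety in Linear Bandits with Semialgebraic Action Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

The known trade-off between regret and estimation error in safe linear bandits concerns rates, and at that level safety is free. We determine the leading constants as the known horizon $T$ grows. Our results cover every compact semialgebraic action set, any number of unknown linear constraints, Gaussian bandit feedback with known covariance, and almost every strictly feasible environment. The frontier between regret (scale $\sqrt T$), mean squared error (scale $1/\sqrt T$) and expected budget overshoot (scale $T$) is given by a convex envelope of optimal design values. We prove a lower bound for all algorithms and construct one that matches it. On the unit ball with $k\le d-1$ binding constraints, the optimal regret is $((d-1-k)\sigma_\lambda+o(1))\sqrt T$, where $\sigma_\lambda^2$ is the noise variance of the Lagrangian. For $k\ge1$, this regret is incompatible with mean squared error $O(1/\sqrt T)$. On other action sets, safety in expectation and safety within each run have different frontiers, and the ratio of their optimal regrets can be arbitrarily large.

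## 1. Introduction

An adaptive trial is judged by how well its participants fare, by what it learns, and by whether it stays within a safety budget. Shao and Fang (2026) put these three demands into one linear bandit model. For finitely many arms and $\beta\in[1/2,1)$, they show that regret $T^\beta$ goes with estimation error $T^{-\beta/2}$, and that polylogarithmic expected violation suffices to attain this pair. Simchi-Levi and Wang (2025) obtained the same exponents with no constraint at all.

Exponents therefore cannot tell an experimenter what safety costs, and we turn to leading constants. The critical case is $\beta=1/2$ with a continuum of actions, such as doses. There the exploration needed for inference has the same order as the exploration needed to act well. A constraint changes both the price of an experiment and the directions worth exploring.

**Contributions.** We work with compact semialgebraic action sets, linear rewards and costs, and Gaussian noise of known covariance. The results are asymptotic and hold at almost every strictly feasible environment.

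1. *Exact Lower Bound.* Theorem 3.1 bounds every weighted combination of regret, mean squared error and budget overshoot by an explicit quantity $\Psi$. It requires no assumption on the algorithm's performance in other environments.

2. *Matching Algorithm.* Theorem 4.1 attains $\Psi$. With zero tolerance, the expected cumulative cost never exceeds the budget by more than $O(\log^2T)$, and it is within the budget at time $T$. The estimator comes with exact confidence ellipsoids.

3. *The Effect of Safety.* On the ball, each binding constraint removes one dimension from the regret constant and leaves a direction that must be explored for inference alone. On a set consisting of a control and a ball of treatments, safety within each run multiplies the optimal regret by $q^{-1/2}$, where $q$ is the optimal treated fraction.

### 1.1. Related Works

**Regret and Inference.** Our starting point is Shao and Fang (2026). Ma, Cai and Wei (2026) characterize the unconstrained trade-off for confidence intervals up to constant factors, including on the unit ball. Banerjee et al. (2023) show that low regret on suitably curved sets forces information of order $\sqrt T$ in every direction. Proposition 5.2 shows that, under a binding constraint, optimal regret rules out the corresponding accuracy.

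**Optimal Regret.** Exact $\log T$ constants are known for finitely many arms (Graves and Lai, 1997; Lattimore and Szepesvári, 2017), also under a known cost constraint imposed on every sample path (Burnetas et al., 2017). For continuous action sets, the results we know of are tight up to constants. Rusmevichientong and Tsitsiklis (2010) treat the sphere, Zhang et al. (2025) give local minimax bounds on ellipsoids, and Wang (2026) obtains $O(d\sqrt T)$ on every compact set. Our theorems give the leading constant in the unconstrained case as well.

**Safety-aware Linear Bandits.** Constraints have been imposed in every round (Amani et al., 2019; Pacchiano et al., 2021), on the realized total cost (Agrawal and Devanur, 2016), and on the expected total cost (Liu et al., 2021). These works bound the order of the regret. We compare the last two kinds of constraint exactly and do not treat the first.

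**Borrowed Techniques.** Gaussian priors were used for linear bandit lower bounds by Rusmevichientong and Tsitsiklis (2010). Almost-everywhere lower bounds go back to Le Cam (1953). Designs weighted by the Hessian of a task appear in Wagenmaker et al. (2021), and cost-penalized designs in Pronzato (2010). Optimizing over distributions with a fixed mean is the device of Kamenica and Gentzkow (2011). Saving budget before exploring is standard in conservative bandits (Wu et al., 2016). Generic regularity of semialgebraic programs was studied by Bolte et al. (2011).

## 2. Preliminaries

### 2.1. Notation

We write $|\cdot|$ for the Euclidean or Frobenius norm. Vector inequalities are coordinatewise, and a scalar added to a vector is added to each coordinate. Implied constants may depend on everything except time, and $\tilde O$ hides powers of $\ell=\log T$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(T^{-a})$ for every $a$.

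### 2.2. Problem Formulation

The action set $\mathcal X\subset\mathbb R^d$ is compact and spans $\mathbb R^d$. It is also *semialgebraic*, that is, a finite union of sets defined by finitely many polynomial equalities and inequalities. Examples are finite sets, polytopes, ellipsoids and finite unions of polynomial dose curves. Let $\mathcal K$ be its convex hull.

An environment is a matrix $\omega=(\theta,C)\in\mathbb R^{d\times(1+m)}$, where $C=(c_1,\dots,c_m)$. After choosing $x_t\in\mathcal X$, the learner observes a reward and $m\ge0$ costs:
$$(y_t,z_t)=\omega^\top x_t+\zeta_t,\qquad \zeta_t\overset{\rm iid}{\sim}N(0,\Gamma).$$
The covariance $\Gamma\succ0$ is known, and $\sigma^2$ denotes its entry for the reward. The per-round budget $b\in\mathbb R^m$ is known and has nonzero entries. Environments range over
$$\Omega=\{\omega:\ C^\top x<b\text{ for some }x\in\mathcal K\}.$$
No safe action is known in advance. Unlike Shao and Fang, we take costs to be linear in the features and never reveal them before an action is chosen.

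The best randomized action under a budget $s$ has value
$$v(\omega,s)=\max\{\langle\theta,x\rangle:\ x\in\mathcal K,\ C^\top x\le s\}.$$
Let $x^*(\omega,s)$ be a maximizer and $\lambda(\omega,s)\ge0$ a Lagrange multiplier. We omit $s$ when $s=b$.

An algorithm specifies a policy and a final estimator $\hat\theta$ for each horizon $T$. With $Z_t=z_1+\dots+z_t$, we use four metrics.

- **Regret:** $R(T)=Tv(\omega)-\mathbb E\sum_t\langle\theta,x_t\rangle$.
- **Estimation Error:** $\mathrm{mse}(T)=\mathbb E|\hat\theta-\theta|^2$.
- **Expected Excess Cost:** $V(t)=\mathbb EZ_t-tb$. This is Shao and Fang's safety criterion.
- **Overshoot:** $W(T)=\mathbb E\sum_j(Z_{T,j}-Tb_j)_+$. Here savings in one run cannot offset harm in another.

**Lemma 2.1** (Generic Regularity). *There is an open set $\Omega^\circ\subset\Omega$ of full Lebesgue measure with the following properties at each $\omega\in\Omega^\circ$. Near $(\omega,b)$, the function $v$ is $C^4$, and $x^*=\nabla_\theta v$ and $\lambda=\nabla_sv$ are unique. Each constraint is either binding ($\lambda_j>0$) or slack ($\langle c_j,x^*\rangle<b_j$).*

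The proof is in Appendix A.

## 3. Pareto Optimal Trade-off

We first construct the frontier and then state the lower bound. Fix $\omega\in\Omega^\circ$, put $\phi=\theta-C\lambda$, and define the *Lagrangian gap*
$$g_\omega(x)=v(\omega)-\langle\theta,x\rangle+\langle\lambda(\omega),C^\top x-b\rangle=\langle\phi,x^*-x\rangle .$$
It is nonnegative on $\mathcal K$, and every algorithm satisfies the standard identity
$$R(T)+\langle\lambda,V(T)\rangle=\mathbb E\sum_{t}g_\omega(x_t).\tag{1}$$
The *optimal face* is $F=\{p\in\mathcal K:g_\omega(p)=0\}$. It contains $x^*$ and may also contain unsafe points. For $p\in F$ define
$$H_p=\nabla^2_\theta\, g_\omega(p),\qquad \sigma_\lambda^2=(1,-\lambda)^\top\Gamma(1,-\lambda),\qquad w_\omega(p)=\sum_j(\langle c_j,p\rangle-b_j)_+ .$$
The Hessian is taken with $p$ fixed and with $v$ and $\lambda$ varying. It is positive semidefinite because the gap is at its minimum value, zero. It is affine in $p$, and $H_{x^*}=\nabla_\theta^2v=:H$.

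A *design* is a finitely supported nonnegative measure $\xi$ on $\mathcal X$ of any total mass. Its information matrix is $M(\xi)=\int xx^\top d\xi$. For $Q\succeq0$, let
$$\kappa_\omega(Q)=\inf_{\xi:\,M(\xi)\succ0}\Big\{\int g_\omega\,d\xi+\tfrac12\operatorname{tr}\big(QM(\xi)^{-1}\big)\Big\}.\tag{2}$$
Informally, pulling each $x$ about $\sqrt T\,\xi(x)$ times adds $\sqrt T\int g_\omega d\xi$ to (1). Playing the resulting estimate of $p$ afterwards adds $\frac12\sqrt T\,\sigma_\lambda^2\operatorname{tr}(H_pM(\xi)^{-1})$.

A constraint on expected cost fixes only the mean of the point that is played. A run may therefore draw a random point of $F$ and explore for that point alone. For weights $\gamma\ge0$ and $\eta\in[0,\infty]$, this leads to the convex envelope
$$\boxed{\ \Psi_{\gamma,\eta}(\omega)=\min_{P\in F,\ \mathbb EP=x^*}\ \mathbb E\Big[\kappa_\omega\big(\sigma_\lambda^2H_P+\gamma\sigma^2I\big)+\eta\,w_\omega(P)\Big]\ }\tag{3}$$
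The minimum is over random points $P$, and $\infty\cdot0=0$.

If $w_\omega(P)=0$ almost surely and $\mathbb EP=x^*$, then $P$ meets each binding constraint with equality. Since $P\in F$, it is optimal, so $P=x^*$. Hence
$$\Psi_{\gamma,\infty}(\omega)=\kappa_\omega(\sigma_\lambda^2H+\gamma\sigma^2I).\tag{4}$$

We measure an algorithm by the score
$$\mathcal S_T=\frac{R(T)}{\sqrt T}+\frac\gamma2\sqrt T\,\mathrm{mse}(T)+\eta\,\frac{W(T)}T .$$
For $\eta=\infty$ we drop the last term and require $W(T)=o(T)$ instead.

**Theorem 3.1** (Exact Lower Bound). *In the model of Section 2.2, fix $\gamma\ge0$, $\eta\in[0,\infty]$, a tolerance $\nu\in[0,\infty)^m$, and any algorithm. The following holds for almost every $\omega\in\Omega$. If $V(T)\le(\nu+o(1))\sqrt T$, and also $W(T)=o(T)$ when $\eta=\infty$, then*
$$\limsup_{T\to\infty}\mathcal S_T\ \ge\ \Psi_{\gamma,\eta}(\omega)-\langle\lambda,\nu\rangle .$$

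An exceptional set is unavoidable, since an algorithm can be tuned to one environment. We outline the argument here and give the full proof in Appendix B.

*Proof Sketch of Theorem 3.1.*

**Step 1: Locating the Average Action.** The average action of a run approaches $F$, and its expectation approaches $x^*$. It plays the role of $P$ in (3).

**Step 2: Reflection in the Posterior Mean.** Under a Gaussian prior, the true environment and its reflection in the posterior mean have the same conditional law. Averaging their losses cancels the first-order term. What remains is the total gap at the posterior mean plus a curvature term. This shows that the two terms in (2) add, even under fully adaptive sampling.

**Step 3: Comparison with the Optimal Design.** The actions of the run form a design, so the sum of these two terms is at least $\kappa$. $\square$

## 4. Algorithm Design

The algorithm has two phases. The first builds a reserve of budget, draws a point of the optimal face, and runs the design for that point. The second plays the estimated point and then steers the total observed cost to a target. Targets differ between runs, but their mean respects the budget.

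We need four ingredients.

- Fix a basis $a_1,\dots,a_d\in\mathcal X$, and let $\xi_0$ put unit mass on each $a_i$.
- Fix a semialgebraic selection of a minimizer of (3), with atoms $p_i(\omega)$ and weights $\alpha_i(\omega)$ for $i\le d+2$ (see Appendix A). For $\eta=\infty$ take every $p_i=x^*$. Put $h_i(\omega)=C^\top(p_i(\omega)-x^*(\omega))$, so that $\sum_i\alpha_ih_i=0$.
- For a Gaussian estimate $\hat\omega$ with known covariance $\Sigma$, write $f^\flat(\hat\omega)=f(\hat\omega)-\frac12\langle\nabla^2f(\hat\omega),\Sigma\rangle$. This is the classical bias-corrected plug-in estimate.
- With $\zeta\sim N(0,\Gamma)$, define the symmetric matrix $Q_\omega(x)$ by
$$u^\top Q_\omega(x)u=\mathbb E\,\nabla^2_\omega g_\omega(x)[u\zeta^\top,u\zeta^\top]+\gamma\sigma^2|u|^2 .$$
For $p\in F$, it has the same design value as $\sigma_\lambda^2H_p+\gamma\sigma^2I$ (Lemma A.2).

To *play* $x\in\mathcal K$, write it as a convex combination of $d+1$ actions and pull them deterministically, keeping each count within $O(1)$ of its share. Lengths are rounded up. Whenever a quantity below is undefined, use the defaults $J=1$, $x=a_1$ and $\xi=\xi_0$.

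### 4.1. Phase I: Safe Estimation

1. **Find a safe mixture.** Pull each $a_i$ for $\ell^2$ rounds and estimate $C$. For $T^{0.42}$ rounds, play the point of $\mathcal K$ that minimizes the largest estimated excess cost. Skip this step if $m=0$.
2. **Run a pilot.** Pull each $a_i$ for $T^{0.4}$ rounds. Let $\tilde\omega$ be the least squares estimate from these pulls. Draw $J=i$ with probability $\alpha_i^\flat(\tilde\omega)$.
3. **Save budget.** Play $x^*(\tilde\omega,b-T^{-0.18})$ for $T^{0.8}$ rounds.
4. **Estimate.** Play $p_J(\tilde\omega)$ for $T^{0.8}$ rounds. Then minimize
$$\Phi_{\tilde\omega}(\xi)=\int g_{\tilde\omega}\,d\xi+\tfrac12\operatorname{tr}\big(Q_{\tilde\omega}(p_J(\tilde\omega))M(\xi)^{-1}\big)$$
over designs $\xi=\xi'+\xi_0/\ell$, where $\xi'$ has mass at most $\ell$ and at most $d^2+1$ atoms. Pull each atom $x$ for $\sqrt T\xi(x)$ rounds.

Let $\hat\omega=(\hat\theta,\hat C)$ be the least squares estimate from steps 3 and 4, and let $\Lambda=\sum x_tx_t^\top$ over those steps. The reported estimator is $\hat\theta$.

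### 4.2. Phase II: Exploitation and Budget Correction

5. **Exploit.** Play $p_J(\hat\omega)$ until time $t_5=T-T^{0.8}$.
6. **Correct the total cost.** Let $t_3$ be the time at which step 3 ended. Set the target
$$B=Tb+\nu\sqrt T-T^{0.45}+(t_5-t_3)\,h_J^\flat(\hat\omega).$$
Put $s_j=(B_j-Z_{t_5,j})/T^{0.8}$ if $\lambda_j(\hat\omega)>0$, and $s_j=b_j$ otherwise. Play $x^*(\hat\omega,s)$ until time $T$.

Steps 3 and 6 move an amount of budget of order $T^{0.62}$. Their gaps are quadratic in the per-round shift, so they add only $O(T^{0.44})$ to (1).

### 4.3. Pareto Optimality of the Algorithm

**Theorem 4.1** (Matching Upper Bound). *In the model of Section 2.2, fix $\gamma,\eta,\nu$ as in Theorem 3.1. For every $\omega$ in an open subset of $\Omega$ of full measure, the algorithm satisfies:*

1. $\limsup_T\mathcal S_T\le\Psi_{\gamma,\eta}(\omega)-\langle\lambda,\nu\rangle$.
2. *$V(t)\le\nu\sqrt T+O(\log^2T)$ for all $t\le T$, and $V(T)\le\nu\sqrt T$ for large $T$.*
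3. *If $\eta=\infty$, then w.o.p. both bounds in part 2 hold with the observed excess $Z_t-tb$ in place of $V(t)$. In particular, $W(T)=O(\sqrt T)$.*

*Moreover, $(\hat\theta-\theta)^\top\Lambda(\hat\theta-\theta)/\sigma^2$ is exactly $\chi^2_d$ in every environment, whenever $T$ is large enough for the schedule to fit.*

The proof is in Appendix C. Together, the two theorems determine the optimal score for every choice of weights, which is the sense in which (3) describes the Pareto frontier. For $\nu=0$, the optimal regret constant is $\Psi_{0,0}$ under safety in expectation and $\Psi_{0,\infty}$ under safety within each run. The second constant is the same whether we add only the weak requirement $W(T)=o(T)$ or demand the strong guarantee in part 3.

## 5. Explicit Frontiers

In this section $k$ is the number of binding constraints and $\nu=0$. We discard the null set of environments in which some $d$ or fewer columns of $\omega$ are linearly dependent. Proofs are in Appendix D.

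**Proposition 5.1** (Dimension Bound). *For every action set in our model and every remaining $\omega\in\Omega^\circ$,*
$$\Psi_{0,0}\le\Psi_{0,\infty}\le\sigma_\lambda\operatorname{rank}H\le\sigma_\lambda(d-1-k)_+ .$$

The ball attains this bound.

**Proposition 5.2** (Unit Ball). *Let $\mathcal X$ be the unit ball and $k\le d-1$. For every $\eta$,*
$$\Psi_{\gamma,\eta}=(d-1-k)\sqrt{\sigma_\lambda^2+\gamma\sigma^2|\phi|}+k\sqrt{\gamma\sigma^2|\phi|}.$$
*For any algorithm and almost every such $\omega$, the bounds $V(T)\le o(\sqrt T)$, $R(T)\le(r+o(1))\sqrt T$ and $\mathrm{mse}(T)\le(e+o(1))/\sqrt T$, with $e>0$, imply*
$$r\ \ge\ (d-1-k)\sigma_\lambda+\frac{k^2\sigma^2|\phi|}{2e}.\tag{5}$$

With $k=0$, the optimal regret constant is $(d-1)\sigma$. Here $\Psi$ has finite slope at $\gamma=0$, which corresponds to the finite error constant $e=(d-1)\sigma|\theta|$. With $k\ge1$, inequality (5) shows that no finite $e$ is compatible with optimal regret. The constraints pin down the optimal action in $k$ directions, so regret gives no reason to learn $\theta$ there. Constraints need not lower the regret overall, since $\sigma_\lambda$ may exceed $\sigma$.

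**Proposition 5.3** (A Control and a Ball of Treatments). *Let $d\ge3$ and $m=1$. Let $\mathcal X$ consist of a unit vector $a$, the control, and the unit ball of $a^\perp$, the treatments. Suppose that the constraint binds and that $x^*=(1-q)a+qp$ for a treatment $p$ and some $q\in(0,1)$. Put*
$$\Delta=|\langle c_1,p-a\rangle|,\qquad \psi(t)=(d-2)\sqrt{t\sigma_\lambda^2+\gamma\sigma^2\langle\phi,a\rangle}.$$
*Then*
$$\Psi_{\gamma,\eta}=\min\big\{\psi(q),\ \ q\psi(1)+(1-q)\psi(0)+\eta\Delta q(1-q)\big\}.$$
*In particular, $\Psi_{0,\infty}=(d-2)\sigma_\lambda\sqrt q$ and $\Psi_{0,0}=(d-2)\sigma_\lambda q$. For $b=1$, arbitrarily small values of $q$ occur on sets of environments of positive measure.*

All three objectives conflict in this example. The algorithm that is optimal under safety in expectation treats almost everyone with probability close to $q$, and almost no one otherwise. By Theorem 3.1, at almost every such environment, any algorithm with $V(T)\le o(\sqrt T)$ and regret constant below $\Psi_{0,\infty}$ has $\limsup W(T)/T>0$. Optimizing regret under the expected-cost criterion thus forces overshoots of linear size.

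## 6. Conclusion

For Gaussian linear bandits on compact semialgebraic action sets, formula (3) gives the optimal trade-off between regret, estimation error and overshoot at almost every strictly feasible environment. Safety enters through the price $g_\omega$ of each experiment, the noise level $\sigma_\lambda$, the curvature $H_p$, and the freedom to randomize over the optimal face.

**Future Work.** Our guarantees are pointwise in the environment, assume a known horizon, and make no claim of computational efficiency. The remainder terms are not optimized. We leave open finite-time versions, general compact action sets, and exact constants under constraints imposed in every round.

## A. Regularity and the Design Value

We use four standard facts (van den Dries, 1998).

- Sets and functions defined from semialgebraic ones by first-order formulas are semialgebraic. This covers infima and derivatives.
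- A semialgebraic family of nonempty sets has a semialgebraic selection.
- A semialgebraic set has a boundary of measure zero.
- For each $r$, a semialgebraic function on an open set is $C^r$ outside a relatively closed null set.

*Proof of Lemma 2.1.* Among strictly feasible pairs $(\omega,s)$, let $O$ be the set near which $v$ is $C^4$. It is open and has full measure. The maximizers form the subdifferential of $v$ in $\theta$, and the multipliers form its superdifferential in $s$. On $O$ both are therefore unique and equal the stated gradients.

Suppose that $\lambda_j=0$ and $\langle c_j,x^*\rangle=s_j$ on a nonempty open subset of $O$. The first identity gives $\partial x^*/\partial s_j=\nabla_\theta\lambda_j=0$, which contradicts the second. The set where both hold is thus semialgebraic with empty interior, hence null. It is also relatively closed.

Removing these sets leaves an open set of full measure that is invariant under $(c_j,s_j)\mapsto(tc_j,ts_j)$ for $t>0$. Its sections at all $s$ in the open orthant of $b$ are invertible linear images of each other. By Fubini's theorem, the section at $b$ has full measure in $\Omega$. $\square$

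Write $g_{\omega,s}$ for the gap under budget $s$. It is $C^3$ in $(\omega,s)$, with locally bounded derivatives uniformly in $x\in\mathcal K$.

**Lemma A.1.** *Let $\omega\in\Omega^\circ$, let $(\omega',s)$ be near $(\omega,b)$, and let $p\in\mathcal K$ satisfy $g_{\omega',s}(p)=0$. Then $g_\omega(p)=O(|\omega'-\omega|^2+|s-b|^2)$. If $s=b$, then*
$$g_\omega(p)=\tfrac12\nabla^2g_{\omega'}(p)[\omega-\omega',\omega-\omega']+O(|\omega-\omega'|^3).$$

*Proof.* The gap of $p$ is a nonnegative function of the parameters and vanishes at $(\omega',s)$. Its gradient therefore vanishes there. Apply Taylor's theorem. $\square$

Write $U\sim\mathrm{MN}(\Sigma)$ if $U$ has the law of $\sum_iu_i\zeta_i^\top$, where $\sum_iu_iu_i^\top=\Sigma$ and the $\zeta_i$ are independent $N(0,\Gamma)$. Let $U_\theta$ be the first column of $U$. The definition of $Q$ gives
$$\mathbb E\big[\nabla^2g_\omega(x)[U,U]+\gamma|U_\theta|^2\big]=\operatorname{tr}(Q_\omega(x)\Sigma).\tag{6}$$

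**Lemma A.2.** *Let $\omega\in\Omega^\circ$, and let the columns of $N$ be an orthonormal basis of $F^\perp=(\operatorname{span}F)^\perp$.*

1. $\kappa_\omega(Q)=\inf_\xi\{\int g_\omega d\xi+\frac12\operatorname{tr}(N^\top QN\,(N^\top M(\xi)N)^{-1})\}$.
2. *$\kappa$ is semialgebraic, and $|\kappa_\omega(Q)-\kappa_\omega(Q')|=O(|Q-Q'|^{1/2})$ locally uniformly in $\omega$. For almost every $\omega$, $\kappa_{\omega'}\to\kappa_\omega$ uniformly on bounded sets as $\omega'\to\omega$.*
3. *For $p\in F$, we have $Q_\omega(p)\succeq0$ and $\kappa_\omega(Q_\omega(p))=\kappa_\omega(\sigma_\lambda^2H_p+\gamma\sigma^2I)$.*

*Proof.* (1) Since $F$ is a face of $\mathcal K$, finitely many actions in $F$ span $\operatorname{span}F$. Adding mass $L$ to each costs nothing. As $L\to\infty$, the inverse information matrix decreases to $N(N^\top M(\xi)N)^{-1}N^\top$.

(2) By Carathéodory's theorem for cones, $d^2+1$ atoms suffice in (2), so $\kappa$ is semialgebraic. Adding $\delta\xi_0$ to a design gives $\kappa_\omega(Q)\le\kappa_\omega(Q')+O(\delta+|Q-Q'|/\delta)$. Optimizing $\delta$ proves the Hölder bound. For each rational $Q$, the map $\omega\mapsto\kappa_\omega(Q)$ is continuous outside a null set. Outside the union of these sets, the Hölder bound makes the convergence uniform on bounded sets.

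(3) Positivity holds because the gap of $p$ is minimized at $\omega$. Take $u\perp x^*$ and $\zeta=(\zeta_0,\zeta_c)$. Let $(x',\lambda')$ solve the problem at $\omega+tu\zeta^\top$. The same pair satisfies the optimality conditions for the original cost matrix $C$ with
$$\theta'=\theta+t(\zeta_0-\langle\lambda',\zeta_c\rangle)u,\qquad s'=b-t\langle u,x'\rangle\zeta_c .$$
Indeed, the two problems have the same vector $\phi$ and the same slacks at $x'$. Their gap functions therefore coincide.

Now $s'=b+O(t^2)$ and $\lambda'=\lambda+O(t)$. The gap of $p$ has value and gradient zero at $(\omega,b)$, so
$$g_{\omega+tu\zeta^\top}(p)=\tfrac12t^2(\zeta_0-\langle\lambda,\zeta_c\rangle)^2\,u^\top H_pu+O(t^3).$$
Averaging the coefficient of $t^2$ over $\zeta$ shows that the two quadratic forms agree on $(x^*)^\perp\supset F^\perp$. Apply part 1. $\square$

By part 2, the integrand in (3) is continuous in $P$ for finite $\eta$. The minimum is thus attained, with at most $d+2$ atoms by Carathéodory's theorem, and it has a semialgebraic selection.

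We also have $\Psi_{\gamma,\eta}\uparrow\Psi_{\gamma,\infty}$ as $\eta\to\infty$. Indeed, minimizers satisfy $\mathbb Ew_\omega(P)\le\Psi_{\gamma,\infty}/\eta$, so their only weak limit point is the point mass at $x^*$.

## B. Proof of the Lower Bound

By the last observation, it suffices to treat finite $\eta$. Let $\bar x=T^{-1}\sum_tx_t$. Define the nonnegative loss of a run by
$$L_T(\omega)=\sqrt T\,g_\omega(\bar x)+\tfrac\gamma2\sqrt T\,|\hat\theta-\theta|^2+\eta\,w_\omega(\bar x).$$
We have $W(T)/T=\mathbb E_\omega w_\omega(\bar x)+O(T^{-1/2})$. Together with (1), this gives
$$\mathbb E_\omega L_T(\omega)=\mathcal S_T+\langle\lambda,V(T)\rangle/\sqrt T+o(1).$$

Suppose that the theorem fails on a set of positive measure. Then there are $\delta>0$, $T_0$ and a compact set $D\subset\Omega^\circ$ of positive measure such that
$$\mathbb E_\omega L_T(\omega)\le\Psi_{\gamma,\eta}(\omega)-\delta\qquad(\omega\in D,\ T\ge T_0).\tag{7}$$
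We may also assume that each $\omega\in D$ satisfies $R(T)\le O(\sqrt T)$ and $V(T)\le O(\sqrt T)$, and has the continuity property in Lemma A.2(2). Fix a compact neighborhood $D'\subset\Omega^\circ$ of $D$.

**Step 1: Locating the Average Action.** Fix $\omega\in D$, and let $P_T$ be the point of $F$ nearest to $\bar x$. By (7), $\mathbb E_\omega g_\omega(\bar x)\to0$. Compactness of $\mathcal K$ then gives $\bar x-P_T\to0$ in probability.

Every limit point of $\mathbb E_\omega\bar x$ is feasible and has reward at least $v$. Hence $\mathbb E_\omega P_T\to x^*$. Every weak limit of $P_T$ is therefore admissible in (3), and Lemma A.2(3) yields
$$\liminf_T\mathbb E_\omega\big[\kappa_\omega(Q_\omega(P_T))+\eta\,w_\omega(P_T)\big]\ge\Psi_{\gamma,\eta}(\omega).\tag{8}$$

**Step 2: Reflection in the Posterior Mean.** Draw $\omega$ from the prior $\mu=\mathrm{MN}(M(\xi_0)^{-1})$. Fix $\varepsilon>0$ and put $n=\lceil\varepsilon\sqrt T\rceil$. After the run, reveal $n-1$ extra observations of each $a_i$. Let $\mathcal H$ be the $\sigma$-field of all observations and the algorithm's internal randomness.

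The action probabilities given the past do not depend on $\omega$. The posterior is therefore Gaussian, with some mean $\bar\omega$, and conditionally on $\mathcal H$,
$$U:=T^{1/4}(\omega-\bar\omega)\sim\mathrm{MN}(M(\xi)^{-1}),\qquad \xi=T^{-1/2}\Big(\sum_t\delta_{x_t}+n\xi_0\Big).$$
Since $M(\xi)\succeq\varepsilon M(\xi_0)$, all moments of $U$ are bounded in $T$. The reflection $\omega'=2\bar\omega-\omega$ has the same conditional law as $\omega$.

Put $\pi=\mathbb P(\omega\in D\mid\mathcal H)$. For a bounded Lipschitz function $\chi$, we have $\chi(\omega)-\mathbb E[\chi(\omega)\mid\mathcal H]\to0$ in $L^2$. Approximating $1_D$ by such functions in $L^2(\mu)$ gives $1_D(\omega)-\pi\to0$ in $L^2$. The same holds for $\omega'$. Hence the event
$$\mathcal E=\{\omega\in D,\ \omega'\in D,\ |\omega-\bar\omega|\le T^{-1/5}\}$$
satisfies $1_{\mathcal E}-\pi\to0$ and $1_{\mathcal E}-1_D(\omega)\to0$ in $L^2$.

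By symmetry and nonnegativity of the loss,
$$\mathbb E[1_D(\omega)L_T(\omega)]\ge\mathbb E\big[1_{\mathcal E}\,\tfrac12(L_T(\omega)+L_T(\omega'))\big].$$
On $\mathcal E$, for large $T$, the segment from $\omega$ to $\omega'$ lies in $D'$. Expand both gaps around $\bar\omega$, so that the linear terms cancel. The average of the two squared errors is at least $|\theta-\bar\theta|^2$, and $w_\omega$ is Lipschitz in $\omega$. Thus
$$\tfrac12(L_T(\omega)+L_T(\omega'))\ge\sqrt T\,g_{\bar\omega}(\bar x)+Y+\eta\,w_\omega(\bar x)-O(T^{-1/10}),$$
where
$$Y=\tfrac12\big(\nabla^2g_{\bar\omega}(\bar x)[U,U]+\gamma|U_\theta|^2\big).$$
Set $Y=0$ when $\bar\omega\notin D'$. Then $Y$ is bounded in $L^2$. By (6), its conditional mean on $\{\bar\omega\in D'\}$ is
$$\bar Y=\tfrac12\operatorname{tr}\big(Q_{\bar\omega}(\bar x)M(\xi)^{-1}\big).$$
Since $\mathbb E[\pi(Y-\bar Y)]=0$, the Cauchy–Schwarz inequality gives $\mathbb E[1_{\mathcal E}Y]=\mathbb E[1_{\mathcal E}\bar Y]+o(1)$.

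**Step 3: Comparison with the Optimal Design.** The matrix $M(\xi)^{-1}$ is bounded. By Step 1 and bounded convergence, we may replace $Q_{\bar\omega}(\bar x)$ by $Q_\omega(P_T)$, and $w_\omega(\bar x)$ by $w_\omega(P_T)$, at a cost of $o(1)$ in expectation.

On $\mathcal E$ we have $\int g_{\bar\omega}d\xi\le\sqrt T g_{\bar\omega}(\bar x)+c\varepsilon$ for large $T$, where $c$ does not depend on $\varepsilon$. The definition (2) therefore gives
$$\sqrt T\,g_{\bar\omega}(\bar x)+\tfrac12\operatorname{tr}\big(Q_\omega(P_T)M(\xi)^{-1}\big)\ge\kappa_{\bar\omega}(Q_\omega(P_T))-c\varepsilon .$$
By Lemma A.2(2) and bounded convergence, we may replace $\kappa_{\bar\omega}$ by $\kappa_\omega$, and then $1_{\mathcal E}$ by $1_D(\omega)$. Fatou's lemma and (8) yield
$$\liminf_T\int_D\mathbb E_\omega L_T(\omega)\,d\mu\ge\int_D\Psi_{\gamma,\eta}\,d\mu-c\varepsilon .$$
This contradicts (7) once $c\varepsilon<\delta\mu(D)$. $\square$

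## C. Analysis of the Algorithm

Shrink $\Omega^\circ$ to an open set of full measure on which the $\alpha_i$ and $p_i$ are $C^3$, and on which each $\alpha_i$ is locally either positive or identically zero. Fix $\omega$ in this set.

Actions are bounded and the noise is Gaussian. The failure of an event that holds w.o.p. therefore changes expected rewards and costs by $o(1/T)$. In particular, when taking expectations we may replace $\alpha_i$ and $h_i$ by compactly supported $C^3$ functions that agree with them near $\omega$.

### C.1. Estimation Bounds

Given steps 1 and 2, including $J$, the actions of steps 3 and 4 are fixed. Conditionally, in every environment,
$$\hat\omega-\omega\sim\mathrm{MN}(\Lambda^{-1}),\qquad \Lambda\succeq\sqrt T\,M(\xi)\succeq\sqrt T\,M(\xi_0)/\ell .\tag{9}$$
This proves the $\chi^2_d$ claim. It also bounds the conditional mean squared error by $\tilde O(T^{-1/2})$, whatever the pilot returns.

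Gaussian tail bounds give the following w.o.p.

- The mixture in step 1 has all costs below $b$ by a fixed margin.
- $|\tilde\omega-\omega|=\tilde O(T^{-0.2})$ and $|\hat\omega-\omega|=\tilde O(T^{-0.25})$.
- The noise summed over any $n$ consecutive rounds has norm at most $\ell\sqrt n$.

On this event the $\alpha_i^\flat(\tilde\omega)$ are nonnegative. They sum to one because $\sum_i\alpha_i\equiv1$.

Let $y$ be the average action in step 3, or in the first block of step 4. Jensen's inequality gives $\Lambda\succeq T^{0.8}yy^\top$, so $|(\hat C-C)^\top y|=\tilde O(T^{-0.4})$ w.o.p. These two averages lie within $O(T^{-0.18})$ of $x^*(\omega)$ and $p_J(\omega)$, respectively. Since $0.18+0.25>0.4$, we obtain w.o.p.
$$|(\hat C-C)^\top x|=\tilde O(T^{-0.4})\quad\text{for all }x\text{ within }O(T^{-0.18})\text{ of }x^*(\omega)\text{ or }p_J(\omega).\tag{10}$$

For an unbiased Gaussian estimate with covariance $\Sigma$, Taylor's theorem bounds the bias of $f^\flat$ by $O(|\Sigma|^{3/2})$. Thus $\mathbb P(J=i)=\alpha_i(\omega)+O(T^{-0.6})$. Likewise, the conditional mean of $h_J^\flat(\hat\omega)$ is $h_J(\omega)+\tilde O(T^{-0.75})$. Since $\sum_i\alpha_ih_i=0$,
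$$\mathbb E\,h_J^\flat(\hat\omega)=O(T^{-0.6}).\tag{11}$$

### C.2. Cost Analysis

Write $E_t=Z_t-tb$. The times $t_3$ and $t_5$ are deterministic. All pathwise statements below hold w.o.p.

**Up to time $t_3$.** The first $d\ell^2$ rounds add $O(\ell^2)$ to $E_t$. The safe mixture has a fixed negative drift, so $E_t$ stays below $O(\ell^2)$ and ends step 1 below $-cT^{0.42}$ for some $c>0$. Step 2 adds $O(T^{0.4})$.

In step 3 the drift is at most $-T^{-0.18}+\tilde O(T^{-0.2})$, with equality in binding coordinates. The noise can then raise $E_t$ by at most $\tilde O(T^{0.18})$. Hence $E_t\le O(\ell^2)$ for all $t\le t_3$.

**From $t_3$ to $t_5$.** We have $\hat C^\top p_J(\hat\omega)\le b+h_J(\hat\omega)$, with equality in binding coordinates. The true cost per round differs from $\hat C^\top p_J(\hat\omega)$ by:

- $\tilde O(T^{-0.2})$ during the first $T^{0.8}$ rounds of step 4;
- $O(1)$ during the $\tilde O(\sqrt T)$ design pulls;
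- $\tilde O(T^{-0.4})$ during step 5, by (10).

Also $h_J^\flat(\hat\omega)-h_J(\hat\omega)=\tilde O(T^{-1/2})$. For $t_3\le t\le t_5$, it follows that
$$E_t\le-T^{0.62}+(t-t_3)h_J^\flat(\hat\omega)+\tilde O(T^{0.6}),\tag{12}$$
again with equality in binding coordinates. By (11), $V(t)<0$ throughout this range.

**The last step.** At $t=t_5$, relation (12) gives $s=b+O(T^{-0.18})$. The binding constraints at $(\hat\omega,s)$ are thus those at $(\omega,b)$. For each of them, $\langle\hat c_j,x^*(\hat\omega,s)\rangle=s_j$.

By (10) and the noise bound, the observed cost of step 6 in such a coordinate is $T^{0.8}s_j+\tilde O(T^{0.4})$. Slack coordinates have negative drift in step 6, so (12) bounds them. Therefore $Z_T\le B+\tilde O(T^{0.4})$, with equality in binding coordinates. Taking expectations and using (11),
$$V(T)\le\nu\sqrt T-T^{0.45}+\tilde O(T^{0.4}),\tag{13}$$
with equality in binding coordinates. During step 6, $V(t)$ is affine in $t$ up to $O(1)$. This proves part 2 of Theorem 4.1.

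If $\eta=\infty$, then $h_J\equiv0$, so the bounds above hold pathwise. During step 6, $E_t$ is affine in $t$ up to $\tilde O(T^{0.4})$, which the margin $T^{0.45}$ absorbs. This proves part 3.

### C.3. Regret and Estimation Error

Steps 1 and 2 add $O(T^{0.42})$ to the right side of (1). By Lemma A.1, step 3, the first block of step 4, and step 6 add $O(T^{0.8}\cdot T^{-0.36})=O(T^{0.44})$. The design pulls add $\sqrt T\int g_\omega d\xi+O(1)$.

For step 5, Lemma A.1 and smoothness give
$$g_\omega(p_J(\hat\omega))=\tfrac12\nabla^2g_\omega(p_J(\omega))[\hat\omega-\omega,\hat\omega-\omega]+\tilde O(T^{-3/4}).$$
This step lasts at most $T$ rounds. Combining (6) and (9),
$$\frac{R(T)+\langle\lambda,V(T)\rangle}{\sqrt T}+\frac\gamma2\sqrt T\,\mathrm{mse}(T)\le\mathbb E\,\Phi_\omega(\xi)+o(1).$$

Uniformly over the designs allowed in step 4, $\Phi_{\tilde\omega}-\Phi_\omega=\tilde O(T^{-0.2})$ w.o.p. Take any fixed design $\xi'$ with at most $d^2+1$ atoms and $M(\xi')\succ0$. For large $T$, the design $\xi'+\xi_0/\ell$ is allowed, and its value is at most $\Phi_\omega(\xi')+O(1/\ell)$. Hence
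$$\limsup_T\mathbb E\,\Phi_\omega(\xi)\le\sum_i\alpha_i\,\kappa_\omega(Q_\omega(p_i)).$$

Finally, $Z_T/T-C^\top p_J(\omega)\to0$ in $L^1$, so $W(T)/T\to\sum_i\alpha_iw_\omega(p_i)$. By (13), $\langle\lambda,V(T)\rangle/\sqrt T\to\langle\lambda,\nu\rangle$. Lemma A.2(3) and the choice of $(\alpha_i,p_i)$ now give part 1. $\square$

## D. Proofs for the Explicit Frontiers

*Proof of Proposition 5.1.* The first inequality follows from (3). Since $H=D_\theta x^*$, differentiating the binding constraints gives $Hc_j=0$ for each of them. Scale invariance of $x^*$ gives $H\theta=0$. Thus $\operatorname{rank}H\le(d-1-k)_+$.

Write $H=\sum_{i\le r}\rho_iu_iu_i^\top$ with $\rho_i>0$ and orthonormal $u_i$. The optimal point for reward $\theta+tu_i$ is $y_i=x^*+t\rho_iu_i+O(t^2)$. By Lemma A.1, $g_\omega(y_i)=\frac12t^2\rho_i+O(t^3)$.

Put mass $\sigma_\lambda/(t^2\rho_i)$ on a mixture of actions with mean $y_i$, and add $\delta\xi_0$. As $t\to0$, the first term in Lemma A.2(1) tends to $r\sigma_\lambda/2+O(\delta)$. Jensen's inequality and $N^\top x^*=0$ give
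$$N^\top M(\xi)N\succeq N^\top\big(\sigma_\lambda H+\delta M(\xi_0)\big)N-o(1)I .$$
With $Q=\sigma_\lambda^2H$, the second term is therefore at most $r\sigma_\lambda/2+o(1)$. Let $t\to0$ and then $\delta\to0$. $\square$

*Proof of Proposition 5.2.* Linear independence gives $\phi\ne0$. Hence $F=\{x^*\}$ with $x^*=\phi/|\phi|$. On the ball,
$$g_\omega(x)=|\phi|(1-\langle x^*,x\rangle)\ge\tfrac12|\phi|\,|N^\top x|^2 .$$
Write $M'=N^\top M(\xi)N$ and $Q'=N^\top QN$. The objective in Lemma A.2(1) is at least
$$\tfrac12|\phi|\operatorname{tr}M'+\tfrac12\operatorname{tr}(Q'M'^{-1})\ge|\phi|^{1/2}\operatorname{tr}(Q'^{1/2}),$$
by the arithmetic–geometric mean and Cauchy–Schwarz inequalities.

Conversely, take a unit vector $u\perp x^*$ and put mass $\rho/t^2$ at $x^*\cos t+u\sin t$. As $t\to0$, this atom costs $\frac12|\phi|\rho$ and supplies information $\rho uu^\top$ on $F^\perp$. Combining such atoms and letting $M'$ approach $(Q'/|\phi|)^{1/2}$ from above gives
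$$\kappa_\omega(Q)=|\phi|^{1/2}\operatorname{tr}\big((N^\top QN)^{1/2}\big).\tag{14}$$

Differentiate $x^*=\phi/|\phi|$ and the binding constraints. This gives $dx^*=NN^\top(d\theta-C\,d\lambda)/|\phi|$ and $\langle c_j,dx^*\rangle=0$ for binding $j$. So $|\phi|H$ is the orthogonal projector onto the complement of $x^*$ and the binding $c_j$, a space of dimension $d-1-k$. Substituting in (14) proves the formula for $\Psi$.

Theorem 3.1, applied with $\eta=0$ and every rational $\gamma\ge0$, now gives almost everywhere
$$r+\gamma e/2\ge(d-1-k)\sigma_\lambda+k\sigma\sqrt{\gamma|\phi|}.$$
Letting $\sqrt\gamma\to k\sigma|\phi|^{1/2}/e$ proves (5). $\square$

*Proof of Proposition 5.3.* Let $\phi'$ be the projection of $\phi$ onto $a^\perp$. Both $a$ and $p$ maximize $\langle\phi,\cdot\rangle$, and $\phi\ne0$. Hence $\langle\phi,a\rangle=|\phi'|>0$, $p=\phi'/|\phi'|$, and $F=[a,p]$. Uniqueness of $x^*$ gives $\Delta>0$.

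By continuity of $x^*$, nearby environments have the same form. The gap of $a$ is thus locally zero, so $H_a=0$.

Differentiating $\langle\phi,a\rangle=|\phi'|$ in a direction $d\theta\in F^\perp$ gives $\langle c_1,p-a\rangle\,d\lambda=0$, so $d\lambda=0$. The gap of the fixed point $p$ is $|\phi'|-\langle\phi',p\rangle$. It follows that $N^\top H_pN=I_{d-2}/|\phi'|$.

The proof of (14) applies with $\phi'$ and $p$ in place of $\phi$ and $x^*$. Since $H_p$ is affine in $p$, the design value at $(1-t)a+tp$ is $\psi(t)$. The overshoot there is $\Delta(t-q)_+$ or $\Delta(q-t)_+$, according to which endpoint costs more.

The integrand in (3) is therefore concave on $[0,q]$ and on $[q,1]$. Some minimizer is thus supported on $\{0,q,1\}$. Every such law with mean $q$ is a mixture of the point mass at $q$ and the Bernoulli law with mean $q$. Their two values give the stated minimum.

For the last claim, take $b=1$, a unit vector $p\perp a$, $\theta=a+2p$ and $c_1=p/q$. The unique optimum is $(1-q)a+qp$, and its value is strictly below the unconstrained maximum. All nearby environments in $\Omega^\circ$ therefore have a binding constraint and a treated fraction close to $q$. $\square$
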